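\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}_P}
\newcommand{\ssum}{\operatorname{sum}}

\title{A Short Proof that the One-Inclusion Graph Algorithm\\ Can Be Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy disproved Warmuth's conjecture that the one-inclusion graph algorithm is always an optimal PAC learner. For every class of VC dimension $d$ with arbitrarily large star sets, they constructed a valid one-inclusion graph algorithm whose error on $n$ examples is $\Omega(d/(n\delta))$ with probability at least $\delta$. Their proof combines many Varshamov--Tenengolts codes, resolves the conflicts between them at random, and controls the result by a second moment argument.

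We prove the same theorem with a construction in which no conflicts arise. Number the points of a star set and take $q\approx 1/(2\delta)$. If the sum of the training set equals a fixed residue modulo $q$, the algorithm errs on every unseen point among $1,\dots,dq$. The analysis consists of one congruence, Markov's inequality, and the pigeonhole principle.
\end{abstract}

\section{Introduction and main result}

In the PAC model of binary classification \cite{VC74,Val84}, a learner knows a class $\cF\subseteq\{0,1\}^{\cX}$ of VC dimension $d$. It receives $n$ independent points from an unknown distribution $P$, labelled by an unknown target $f^\star\in\cF$, and returns a classifier $\widehat f$. The quality of this classifier is measured by
$\err(\widehat f)=\Pr_{X\sim P}[\widehat f(X)\ne f^\star(X)]$.
The best error that can be guaranteed with probability $1-\delta$ is of order
\begin{equation}\label{eq:opt}
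\frac{d+\log(1/\delta)}{n},
\end{equation}
a rate first attained by Hanneke \cite{Han16}.

An older candidate for attaining \eqref{eq:opt} is the one-inclusion graph algorithm of Haussler, Littlestone, and Warmuth \cite{HLW94}. It predicts by orienting a graph whose vertices are the labellings of the training points and the test point. The algorithm is called \emph{valid} if all out-degrees are $O(d)$; see Section~\ref{sec:prelim} for definitions. Validity implies expected error $O(d/n)$, and hence error $O(d/(n\delta))$ with probability $1-\delta$. Warmuth \cite{War04} conjectured that the much stronger bound \eqref{eq:opt} always holds.

Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23a} showed that validity alone gives nothing better than $d/(n\delta)$. Their result applies to every VC class with arbitrarily large star sets, such as intervals on the line or half-planes. We give a shorter proof of their theorem, with explicit constants.

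\begin{theorem}[\cite{ACSZ23a}]\label{thm:main}
Let $\cF$ be a class of finite VC dimension $d$ on a countable set $\cX$, and suppose that $\cF$ has star sets of every finite size. Let $n\ge1$ and $\frac{d}{8n}\le\delta\le\frac12$. Then there exist a one-inclusion graph algorithm with all out-degrees at most $d+1$, a distribution $P$ on $\cX$, and a target $f^\star\in\cF$ such that the output $\widehat f$ on $n$ examples satisfies
\[
\Pr\left[\err(\widehat f)\ge\frac{d}{32\,n\delta}\right]\ge\delta .
\]
\end{theorem}

In the notation of \cite{ACSZ23a}, the constants are $c_1=1/8$, $c_2=1/2$, and $c_3=1/32$. The statement in the arXiv version of that paper has probability $1-\delta$ in place of $\delta$. This is a misprint: the proof there gives $\delta$, and for small $\delta$ the version with $1-\delta$ would contradict the $O(d/n)$ bound on the expected error.

\subsection{Proof overview}

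Let the target be the center of a star set whose points are numbered $1,\dots,4n$. For each training set $S$ and each unseen point $x$, we may decide whether the algorithm errs on $x$. Such a mistake is charged to the set $T=S\cup\{x\}$, and the algorithm is valid as long as no set is charged more than $d$ times. The goal is to make about $d/\delta$ mistakes on each member of a family of training sets of probability $\delta$.

Take $q\approx 1/(2\delta)$ and a residue $a$, and
\begin{center}
\emph{err on $x$ exactly when $x\le dq$ and the sum of $S$ is $a$ modulo $q$.}
\end{center}
If this mistake is charged to $T$, then the sum of $T$ determines $x$ modulo $q$. That leaves only $d$ candidates for $x$, so the algorithm is valid. On the other hand, a typical sample misses at least half of $1,\dots,dq$, and one of the $q$ residues accounts for a $1/q$ share of these samples. We take this residue as $a$.

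Section~\ref{sec:related} compares the argument with earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:construction} contains the complete proof.

\section{Related work and discussion}\label{sec:related}

\paragraph{The original proof.}
The closest work is \cite{ACSZ23a}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. We take three ideas from it: the uniform distribution on a star set, the reorientation of the edges at its center at the cost of one in the out-degree, and the use of a modular sum with a popular residue to coordinate mistakes.

The sums in \cite{ACSZ23a} are taken modulo $2n+1$, so that the residue classes are Varshamov--Tenengolts codes \cite{VT65}. A single code is only guaranteed probability of order $1/n$. To reach $\delta$, the authors condition on the number of distinct training points and take the union of the $4\lceil\delta n\rceil$ largest codes of that weight. A set $T$ may then be charged up to $4\lceil\delta n\rceil$ times. They therefore retain $d$ charges per set at random, and use a variance bound and the probabilistic method to show that most of the selected training sets still make many mistakes.

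Two changes remove all of these steps. Lowering the modulus to order $1/\delta$ makes a single residue class likely enough. Confining the mistakes to $dq$ fixed points then bounds the number of charges by $d$ from the outset. The only new thing to check is that the sample leaves many of these points unseen.

\paragraph{Modular sums in leave-one-out problems.}
Recovering a missing value from a sum modulo $q$ is a standard strategy in hat guessing puzzles; see \cite{BHKL08}. Bian and Barber \cite{BB23} used it to show that full conformal prediction and the jackknife+ can have poor training-conditional coverage. They too assign residues to points and trigger a failure according to the sum over the training sample. In their argument the number of points that trigger a failure when left out is controlled with high probability, whereas validity requires a bound for every finite set.

\paragraph{Optimal learners.}
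The rate \eqref{eq:opt} is attained by several voting methods \cite{Han16,Lar23,RZ26}, and also by a majority vote of one-inclusion graph predictors trained on prefixes of the sample \cite{ACSZ23b}. Theorem~\ref{thm:main} concerns a single predictor with adversarially chosen orientations. It does not rule out that well-chosen orientations attain \eqref{eq:opt}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. For $T\subseteq\cX$, let $f|_T$ be the restriction of $f$ to $T$, and let $\cF|_T=\{f|_T:f\in\cF\}$. A finite set $T$ is \emph{shattered} if $\cF|_T=\{0,1\}^T$, and the \emph{VC dimension} is the largest size of a shattered set. Given independent draws $X_1,\dots,X_n$ from $P$, the \emph{training set} is $S=\{X_1,\dots,X_n\}$, with repetitions discarded.

\begin{definition}[Star sets \cite{HY15}]
A finite set $A\subseteq\cX$ is a \emph{star set} with \emph{center} $f_0\in\cF$ if for each $x\in A$ some $f_x\in\cF$ differs from $f_0$ at $x$ and agrees with it on $A\setminus\{x\}$.
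\end{definition}

A class with a nonempty star set has $d\ge1$.

\begin{definition}[One-inclusion graphs and orientation rules]
For finite $T\subseteq\cX$, the graph $\cG(\cF|_T)$ has vertex set $\cF|_T$, and two vertices are adjacent when they differ at exactly one point. An \emph{orientation rule} $\sigma$ directs the edges of $\cG(\cF|_T)$ for every finite $T\subseteq\cX$. The \emph{out-degree} of a vertex is the number of edges directed away from it.
\end{definition}

\begin{definition}[One-inclusion graph algorithm]
Given a rule $\sigma$ and a training set $S$ labelled by $f^\star$, the output $\widehat f_{\sigma,S}$ labels a point $x$ as follows. Either one or two vertices of $\cG(\cF|_{S\cup\{x\}})$ agree with $f^\star$ on $S$. If there is one, use its value at $x$. If there are two, they are joined by an edge; use the value at $x$ of the vertex to which this edge points. The algorithm is \emph{valid} if all out-degrees under $\sigma$ are $O(d)$.
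\end{definition}

The only outside result we use is the classical fact that valid algorithms exist, which \cite{ACSZ23a} uses in the same way.

\begin{theorem}[{\cite[Theorem 2.2]{HLW94}}]\label{thm:hlw}
If $\cF$ has VC dimension at most $d$ and $T$ is finite, then $\cG(\cF|_T)$ has an orientation in which every out-degree is at most $d$.
\end{theorem}

\section{The construction}\label{sec:construction}

Fix a star set of size $4n$ and identify its points with the integers in $[4n]$. Let $f_0$ be its center and let $f_x$, for $x\in[4n]$, be as in the definition. We take $f^\star=f_0$ and let $P$ be uniform on $[4n]$. For $T\subseteq[4n]$, write $\ssum(T)=\sum_{x\in T}x$. Set
\[
q=\left\lfloor\frac1{2\delta}\right\rfloor,\qquad B=[dq].
\]
Since $\delta\le1/2$, we have $\frac1{4\delta}\le q\le\frac1{2\delta}$. Since $\delta\ge d/(8n)$, we have $B\subseteq[4n]$.

For each residue $a$ modulo $q$ we define an orientation rule $\sigma_a$. Begin by orienting every graph $\cG(\cF|_T)$ as in Theorem~\ref{thm:hlw}. If $T\subseteq[4n]$, the edges at the vertex $f_0|_T$ are exactly $e_x=\{f_0|_T,f_x|_T\}$ for $x\in T$. Redirect $e_x$ away from $f_0|_T$ if
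\begin{equation}\label{eq:rule}
x\in B\quad\text{and}\quad \ssum(T\setminus\{x\})\equiv a\pmod q,
\end{equation}
and towards $f_0|_T$ otherwise. Leave all other edges, and all other graphs, unchanged.

We first check that each of these rules is valid.

\begin{lemma}\label{lem:valid}
All out-degrees under $\sigma_a$ are at most $d+1$.
\end{lemma}

\begin{proof}
Only graphs with $T\subseteq[4n]$ were changed. If $e_x$ leaves $f_0|_T$, then \eqref{eq:rule} gives $x\in[dq]$ and $x\equiv\ssum(T)-a\pmod q$. Exactly $d$ integers satisfy both conditions, so $f_0|_T$ has out-degree at most $d$. Every other vertex lies on at most one of the edges $e_x$, so its out-degree has grown by at most one.
\end{proof}

Next, a training set with the right sum produces a mistake at every unseen point of $B$.

\begin{lemma}\label{lem:error}
If $S\subseteq[4n]$ and $\ssum(S)\equiv a\pmod q$, then $\err(\widehat f_{\sigma_a,S})\ge|B\setminus S|/(4n)$.
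\end{lemma}

\begin{proof}
Let $x\in B\setminus S$ and $T=S\cup\{x\}$. The two vertices that agree with $f_0$ on $S$ are the endpoints of $e_x$. Since \eqref{eq:rule} holds, $e_x$ points to $f_x|_T$, and the prediction is $f_x(x)\ne f_0(x)$. Each such $x$ has mass $1/(4n)$.
\end{proof}

It remains to choose the residue.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each point belongs to the training set $S$ with probability at most $n/(4n)=1/4$, so $\E|B\cap S|\le dq/4$. By Markov's inequality, $|B\setminus S|\ge dq/2$ with probability at least $1/2$. Split this event into $q$ parts according to the value of $\ssum(S)$ modulo $q$. For some fixed residue $a$,
\[
\Pr\left[\,|B\setminus S|\ge\frac{dq}{2}\ \text{ and }\ \ssum(S)\equiv a \pmod q\right]\ge\frac1{2q}\ge\delta .
\]
The rule $\sigma_a$ has out-degrees at most $d+1$ by Lemma~\ref{lem:valid}. On the event above, Lemma~\ref{lem:error} gives
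\[
\err(\widehat f_{\sigma_a,S})\ge\frac{dq}{8n}\ge\frac{d}{32\,n\delta}. \qedhere
\]
\end{proof}

We close with two optional strengthenings, which can be applied together.

\begin{remark}[Out-degree $d$]
It is noted in \cite{ACSZ23a} that $d+1$ can be lowered to $d$ for certain structured classes. This is possible for every class. It suffices to begin with orientations of out-degree at most $d$ in which no edge leaves $v=f_0|_T$, because our redirection then raises no out-degree except that of $v$.

To find such an orientation, let $W\subseteq\{0,1\}^{T\times[d+1]}$ consist of the tuples in $(\cF|_T)^{d+1}$ in which at most one of the $d+1$ blocks differs from $v$. A set shattered by $W$ cannot meet two blocks, so $W$ has VC dimension at most $d$. Orient $\cG(W)$ by Theorem~\ref{thm:hlw}. This graph contains $d+1$ copies of $\cG(\cF|_T)$ that share only the vertex $(v,\dots,v)$. At most $d$ edges leave that vertex, so in one of the copies none does.
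\end{remark}

\begin{remark}[One algorithm for all $n$ and $\delta$]
The construction depends on $(n,\delta)$ only through the integer pair $(n,q)$, where $dq\le 4n$. Enumerate these pairs and assign them pairwise disjoint star sets of the required sizes. This is possible because only finitely many points have been used at each stage, star sets can be arbitrarily large, and subsets of star sets are star sets. The construction for a given pair changes $\cG(\cF|_T)$ only when $T$ is a nonempty subset of its own star set, so all the changes can be made at once. Thus a single valid algorithm satisfies Theorem~\ref{thm:main} for all admissible $n$ and $\delta$, with only $P$ and $f^\star$ depending on them.
\end{remark}

\end{document}
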